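# Comparing quantile curves from grouped responses: how coarse can the grid be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The test of Dette, Volgushev and Wagener (2011) for equality of two conditional quantile curves detects alternatives of order $n^{-1/2}$. It uses the responses only through their position in a grid whose size is at least of order $n$. We determine how far this grid can be thinned if any test is allowed.

Suppose that the predictor is scalar, the curves are smooth with positive slope, and the errors are independent of the predictor with unknown smooth positive densities. Then of order $\log^2 n$ well placed grid points are necessary and sufficient for the rate $n^{-1/2}$. With three derivatives, a grid of normal quantiles needs of order $n^{1/12}$ points and an equidistant grid $n^{1/6}$. Without the independence and slope assumptions, the best grid needs $n^{1/6}$. The main tool is an explicit formula, exact up to constants, for the minimax rate of every grid spanning the central part of the range of the curves.

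Keywords and Phrases: quantile regression, grouped data, minimax testing, local alternatives, boxcar deconvolution

## 1 Introduction

Responses such as earnings are often recorded only in brackets. If two populations are to be compared at given values of a predictor, one has to decide how many brackets to use and where to put them.

For exactly observed responses the comparison is well understood. Mean curves can be compared at the rate $n^{-1/2}$ [see Neumeyer and Dette (2003)]. Tests of $L^2$-type for quantile curves are due to Sun (2006) and Dette, Wagener and Volgushev (2011). Dette, Volgushev and Wagener (2011), cited as DVW below, reached the rate $n^{-1/2}$ for quantile curves with a Kolmogorov-Smirnov statistic.

That statistic is in fact a statistic for bracketed data. It depends on a response $Y$ only through the indicators $1\{Y\le G^{-1}(k/N)\}$, where $G$ is a fixed distribution function. DVW assume $n=O(N)$, and their limit does not depend on $G$. This raises two questions: how small can $N$ be, and does $G$ matter when $N$ is small?

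Earlier work on regression with interval responses concerns mainly identified sets [see Manski and Tamer (2002) or Beresteanu and Sasaki (2021)]. Ridder (1990) observed that grouping can destroy nonparametric identification even with independent errors. Birgé (1999) studied the estimation of a distribution function under interval censoring. For regression on disclosed quantiles, Iwasawa and Nakanishi (2026) give a polynomial grid size that suffices for root-$n$ consistency.

Mathematically, the closest work is on boxcar deconvolution [see Johnstone and Raimondo (2004), De Canditiis and Pensky (2006) and Pensky and Sapatinas (2011)]. Sums of squared sines like ours appear there, and we borrow the way in which several boxcars are combined. Those papers estimate a periodic signal in a linear white noise model with widths bounded away from zero, and their rates are polynomially slower than $n^{-1/2}$. Here the unknown curve enters nonlinearly, nothing is periodic, and the decisive gain comes from widths on many different scales. To our knowledge, the grid size required for the parametric rate has not been determined before.

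Section 2 introduces the model and a function measuring the information in a grid. Section 3 gives the minimax rate and the threshold $\log^2n$, for independent errors and increasing curves. Section 4 treats particular grids and the model without these two assumptions. All proofs are in the appendix [see Section 5].

## 2 The information in a grid

Fix $p\in(0,1)$. Consider two independent samples, each of $n\ge2$ i.i.d. observations,

$$Y_{ij}=q_j(X_{ij})+U_{ij},\qquad i=1,\dots,n,\quad j=1,2. \tag{2.1}$$

The predictor $X_{ij}$ has density $f_j$ on $[0,1]$. The error $U_{ij}$ is independent of $X_{ij}$ and has distribution function $F_j$ with $F_j(0)=p$. Thus $q_j$ is the conditional $p$-quantile curve. All of $f_j,q_j,F_j$ are unknown. The residual bootstrap and the simulations of DVW generate data of this form.

A *grid* is a set $\Gamma=\{g_0<\dots<g_N\}\subset\mathbb R$ with $N\geq1$, which may depend on $n$. It has $N$ bounded brackets, of widths $w_k=g_k-g_{k-1}$, and span $\ell=g_N-g_0$. Of each pair $(X,Y)$ we observe only $X$ and

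$$Z_k=1\{Y\le g_k\},\qquad k=0,\dots,N.$$

We test $H_0:q_1=q_2$ and measure deviations by

$$\|h\|_{KS}=\sup_{t\in[0,1]}\Big|\int_0^th(x)\,dx\Big|.$$

Integration by parts gives

$$\|vh\|_{KS}\le(\|v\|_\infty+TV(v))\,\|h\|_{KS}, \tag{2.2}$$

where $TV$ denotes total variation. Hence the Lipschitz weights $f_1f_2$ and $f_1^2f_2^2$ of DVW lead to equivalent norms.

As $x$ varies, the $k$th bracket slides over the error distribution. A ripple $\cos(2\omega u)$ in $F_j$ changes the probability of this bracket by a multiple of $\sin(\omega w_k)$, while its indicator has variance of order $w_k$. This suggests the definitions

$$I(\omega)=\sum_{k=1}^N\frac{\sin^2(\omega w_k)}{w_k},\qquad V(M)=\sum_{m=1}^M\frac1{I(\pi m/\ell)},\qquad W(M)=\int_0^M\frac{d\omega}{1+I(\omega)}, \tag{2.3}$$

with $1/0=\infty$.

## 3 Minimax rates of detection

Fix an integer $r\ge3$ and constants $B>3$, $L>1$. The smoothness assumed by DVW corresponds to $r=3$. Let $\Theta$ be the set of triples $\theta=(f,q,F)$ with the following properties.

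(A) The density $f$ is $L$-Lipschitz and $f\ge1/L$.

(B) The curve $q\in C^r[0,1]$ satisfies $|q|\le B$ and $|q^{(i)}|\le L$ for $1\le i\le r$. Moreover $q'\ge1/L$, $q(0)\le-3$ and $q(1)\ge3$.

(C) The distribution function $F\in C^r(\mathbb R)$ satisfies $F(0)=p$ and $|F^{(i)}|\le L$ for $1\le i\le r$. Moreover $F'\ge1/L$ on $[-B-2,B+2]$.

The numbers $\pm3$ fix the origin and the unit of the response. We take $L$ so large that some $\theta^0=(1,q^0,F^0)$, with $q^0$ linear and $F^0$ normal, satisfies all inequalities in (B) and (C) with a positive margin. A grid is called *central* if $\Gamma\subset[-1,1]$ and $\ell\ge1$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ for all $(\theta_1,\theta_2)\in\Theta^2$ with $q_1=q_2$. Let $\rho_n(\Gamma)$ be the infimum of those $\rho$ for which some level $\alpha$ test has power at least $1-\beta$ at all pairs in $\Theta^2$ with $\|q_1-q_2\|_{KS}\ge\rho$. Clearly $\rho_n\le 2B$, and adding grid points cannot increase $\rho_n$.

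The symbols $\lesssim$ and $\asymp$ hide constants. Unless stated otherwise, these and the constants $c,C>0$ depend only on $r,p,B,L,\alpha,\beta$ and $\theta^0$. In particular they do not depend on the grid.

**Theorem 3.1** *Assume (A)-(C). Let $M_n$ be the largest integer $M\ge1$ with $M^{2r}V(M)\le n$, and put $M_n=1$ if there is none. Then, for all $n$ and all central grids,*

$$\rho_n(\Gamma)\asymp M_n^{-r}.$$

The next bound holds for every grid on the real line. It concerns a single alternative, the constant shift, which is the first type of local alternative simulated by DVW.

**Theorem 3.2** *Assume (A)-(C). For every grid, every real $M\ge1$ and $0<\tau\le cM^{-r}$, the power of any level $\alpha$ test at $\theta_1=\theta^0$, $\theta_2=(1,q^0+\tau,F^0)$ is at most*

$$\alpha+C\tau\sqrt{n/W(M)}.$$

Together these results solve the problem of choosing the grid.

**Theorem 3.3** *Assume (A)-(C).*

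*(a) For $N\ge\log n$, the infimum over all grids in $\mathbb R$ with at most $N$ bounded brackets satisfies*

$$\inf_\Gamma\rho_n(\Gamma)\asymp\frac1{\sqrt n}\Big(1+\frac{\log n}{\sqrt N}\Big).$$

*(b) Fix $a>0$. For all large $n$ and every grid with $N$ bounded brackets, the power of any level $\alpha$ test against the shift $\tau=a/\sqrt n$ of Theorem 3.2 is at most $\alpha+Ca\sqrt N/\log n$.*

Thus $O(\log^2n)$ brackets suffice to detect all alternatives in $\Theta^2$ at distance $C/\sqrt n$. With $o(\log^2n)$ brackets, wherever they are placed, no test has nontrivial asymptotic power against the Pitman shift of a straight line with normal errors.

**Remark 3.4** The grid attaining the threshold has up to $\log n$ brackets at each of about $\log n$ dyadic widths. The test used in the proof depends on $r,B,L$ and optimizes over $\Theta$. We claim neither a fast algorithm nor a limit distribution for it.

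## 4 Properties of particular grids

We first consider the grids of DVW, equidistant grids, and grids of bounded size.

**Theorem 4.1** *Assume (A)-(C).*

*(a) Let $G$ be a twice continuously differentiable distribution function with bounded positive density, such that $G''$ does not vanish identically on $[-1,1]$. For $\Gamma=\{G^{-1}(k/N):1\le k<N\}$, $N\geq 3$, and with constants depending also on $G$,*

$$(nN^2)^{-r/(2r+1)}\lesssim\rho_n(\Gamma)\lesssim n^{-1/2}+N^{-2r}.$$

*In particular, $\rho_n=O(n^{-1/2})$ if and only if $n^{1/(4r)}=O(N)$.*

*(b) If $\Gamma$ divides $[-1,1]$ into $N$ equal brackets, then $\rho_n(\Gamma)\asymp n^{-1/2}+N^{-r}$.*

*(c) Fix $N\ge2$ and put $\gamma=r/\big(2r+\frac1{2N-3}\big)$. With constants depending also on $N$, the infimum over central grids with $N$ bounded brackets satisfies*

$$n^{-\gamma}\lesssim\inf_\Gamma\rho_n(\Gamma)\lesssim n^{-\gamma}\sqrt{\log n}.$$

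The limit theorems of DVW allow flat curves and errors that depend on the predictor. For that model the answer is more elementary. Keep (A), and replace (2.1), (B) and (C) by the following assumption.

(D) The conditional distribution function $F(y|x)$ has continuous partial derivatives in $(y,x)$ up to order $r$, bounded by $L$. Its $p$-quantile satisfies $|q|\le B$, and $\partial_yF\ge1/L$ for $|y|\le B$.

**Proposition 4.2** *Under (A) and (D), the infimum of the corresponding radius over all grids with at most $N$ bounded brackets is of exact order $n^{-1/2}+N^{-r}$.*

Table 1: *Order of the number of grid points that is necessary and sufficient for the rate $n^{-1/2}$ when $r=3$.*

| Assumptions | Grid | Number of points |
|---|---|---|
| (A), (D) | best possible | $n^{1/6}$ |
| (A)-(C) | equidistant | $n^{1/6}$ |
| (A)-(C) | normal quantiles | $n^{1/12}$ |
| (A)-(C) | best possible | $\log^2n$ |

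The placement of the grid, which is immaterial for the fine grids of DVW, is therefore decisive for coarse ones.

## 5 Appendix: Proofs

Fix a smooth function $\chi\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(u+j)=1$ for all $u$. Then $\chi(0)=1$.

### 5.1 The lower bounds in Theorems 3.1 and 3.2

If a function $H$ has two bounded derivatives and $t<t'$, then

$$|H(t'+h')-H(t+h)-H(t')+H(t)|\lesssim|h'-h|+|h|(t'-t). \tag{5.1}$$

We always compare two hypotheses with uniform design that differ only in the second sample. Let $\mathcal D$ be the integral over $x$ of the chi-square divergence between the two conditional laws of the bracket. The Kullback-Leibler divergence per observation is at most $\mathcal D$. By Pinsker's inequality, the rejection probabilities of any test differ by at most $\sqrt{n\mathcal D/2}$. The perturbations are chosen as in the two-point method for linear functionals [see Donoho and Liu (1991)].

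*Lower bound in Theorem 3.1.* Put $M=M_n+1$, so that $M^{2r}V(M)>n$, and let $\tau=cM^{-r}$. Define

$$\varphi(u)=\sum_{m=1}^Mt_m\cos(2\pi mu/\ell),\qquad t_m=\frac{\tau}{V(M)I(\pi m/\ell)}.$$

If $I(\pi m/\ell)=0$ for some $m\le M$, take instead $t_m=\tau$ for one such $m$ and all other coefficients zero. In both cases $\varphi\le\varphi(0)=\tau$, $\|\varphi\|_{C^r}\lesssim c$, and

$$\sum_mt_m^2I(\pi m/\ell)=\tau^2/V(M)\le c^2/n.$$

Set

$$T(u)=u+\varphi(u)-\tau,\qquad F^*=F^0\circ T^{-1},\qquad q^*=q^0+\tau-\varphi(g_0-q^0).$$

For small $c$, the map $T$ is an increasing diffeomorphism with $T(0)=0$, and $\theta^*=(1,q^*,F^*)$ belongs to $\Theta$. We have $q^*\ge q^0$, and $g_0-q^0$ runs through a full period of $\varphi$. Hence $\|q^*-q^0\|_{KS}\gtrsim\tau$.

Write $u_k=g_k-q^0(x)$ and $h_k=\varphi(u_0)-\varphi(u_k)$. Then

$$F^0(g_k-q^0(x))=F^*(T(u_k)),\qquad F^*(g_k-q^*(x))=F^*(T(u_k)+h_k).$$

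Under $\theta^0$, the $k$th bounded bracket has conditional probability at least $w_k/L$, and each unbounded one at least $1/L$. Since $h_0=0$, the Cauchy-Schwarz inequality gives $\max_k h_k^2\le\ell\sum_k(h_k-h_{k-1})^2/w_k$. By (5.1) and Parseval's identity,

$$\mathcal D\lesssim\sum_k\frac1{w_k}\int_0^\ell(\varphi(u+w_k)-\varphi(u))^2du=2\ell\sum_mt_m^2I(\pi m/\ell)\lesssim c^2/n.$$

For small $c$, no level $\alpha$ test therefore has power $1-\beta$ at $(\theta^0,\theta^*)$. □

*Proof of Theorem 3.2.* Now take

$$\varphi(u)=\int_0^Mt(\omega)\cos(2\omega u)\,d\omega,\qquad t(\omega)=\frac\tau{W(M)(1+I(\omega))},$$

and $F^*(u)=F^0(u-\tau+\chi(u)\varphi(u))$. Again $\varphi(0)=\tau$ and $\|\varphi\|_{C^r}\lesssim c$. So $F^*(0)=p$, and for small $c$ the triples $\theta^0$ and $(1,q^0,F^*)$ form a pair in $H_0$. We compare this pair with the shift alternative.

Given $x$, the probability of a bracket changes only if it has an endpoint $y$ with $|y-q^0(x)|<1$. Let $w\le\infty$ be its width and put $\bar w=\min(w,1)$. Under the alternative, such a bracket has probability at least $\bar w/L$.

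If $w\le1$ and the left endpoint is $u+q^0(x)$, then (5.1) bounds the change by a multiple of $|\varphi(u+w)-\varphi(u)|+w|\varphi(u)|$. If $w>1$, the change is bounded by a multiple of the sum of $|\varphi(y-q^0(x))|$ over the finite endpoints $y$. All brackets concerned have an endpoint in $[-B-1,B+1]$, so their values of $\bar w$ sum to at most $2B+4$. Integration over $x$ and Plancherel's theorem give

$$\mathcal D\lesssim\|\varphi\|_2^2+\sum_k\frac{\|\varphi(\cdot+w_k)-\varphi\|_2^2}{w_k}\lesssim\int_0^Mt^2(1+I)\,d\omega=\frac{\tau^2}{W(M)}.\qquad\square$$

With $\varphi\equiv\tau$ in the same construction, each change is $O(\tau\bar w)$, so $\mathcal D\lesssim\tau^2$. Consequently, for every grid and every $M\ge1$,

$$\rho_n(\Gamma)\gtrsim n^{-1/2}+\min\big\{M^{-r},\sqrt{W(M)/n}\big\}. \tag{5.2}$$

### 5.2 The upper bound in Theorem 3.1

We construct a confidence set for the curve of each sample. It uses one test function for each pair of parameters, in the spirit of Yatracos (1985).

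Write $M=M_n$ and $V=V(M)$. Since $\rho_n\le2B$, we may assume $M^{2r}V\le n$. Change the response scale affinely so that $g_0=0$ and $g_N=1$. This alters $V$ and the derivative bounds by bounded factors. Afterwards the following hold.

- The range of every curve contains $[-1,2]$.
- A bounded interval $\mathcal U\supset[-2,2]$ contains all values $y-q(x)$ with $y\in[0,1]$, and $F'\ge1/L$ on $\mathcal U$ for all members of $\Theta$.
- Since $I(\pi)\le\pi^2$, we have $n^{-1/2}\lesssim\sqrt{V/n}\lesssim M^{-r}$.

**Step 1: an exact linearization.** Let $\theta=(f,q,F)$ and $\tilde\theta=(\tilde f,\tilde q,\tilde F)$ belong to $\Theta$. Put $H(y,x)=F(y-q(x))$ for $y\in[0,1]$, and define $\tilde H$ likewise. Extend $F^{-1}$ from $F(\mathcal U)$ to $[0,1]$ by its Taylor polynomials of degree $r$ at the endpoints. The extension $Q$ has bounded $C^r$ norm. Define

$$\psi(u)=Q(\tilde F(u))-u,\qquad b=\int_0^1Q'\big(H+t(\tilde H-H)\big)\,dt.$$

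Then $\psi(0)=0$, and $\psi$ is bounded in $C^r(\mathcal U)$. Computing $Q(\tilde H)-Q(H)$ in two ways gives

$$R(y,x):=b(y,x)(\tilde H-H)(y,x)=\psi(y-\tilde q(x))+q(x)-\tilde q(x). \tag{5.3}$$

Write $\Delta_w(u)=\psi(u+w)-\psi(u)$ and $\psi^\#(u)=\sum_j(\chi\psi)(u+j)$. The function $\psi^\#$ has period 1, is bounded in $C^r$, and satisfies $\psi^\#(0)=0$.

**Lemma 5.1** *We have*

$$\|q-\tilde q\|_{KS}\lesssim\max_{y\in\{0,1\}}\|(\tilde H-H)(y,\cdot)f\|_{KS}+\int_0^1|\psi^\#(z)|\,dz.$$

*Proof.* Call the maximum $\mu$. The functions $b(y,\cdot)/f$ are bounded and Lipschitz, so (2.2) gives $\|R(y,\cdot)\|_{KS}\lesssim\mu$ for $y=0,1$. By (5.3),

$$q-\tilde q=R(0,\cdot)-\psi^\#(-\tilde q)-(\psi-\psi^\#)(-\tilde q).$$

The second term has $L^1$ norm $\lesssim\int_0^1|\psi^\#|$, because $\tilde q$ is bounded and $\tilde q'\gtrsim1$. For the third term use

$$(\psi-\psi^\#)(u)=\sum_j\chi(u+j)(\psi(u)-\psi(u+j)).$$

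Let $\mathcal J\supset[-2,1]$ be the range of $-\tilde q$. If $u\in\mathcal J$ and $\chi(u+j)\neq0$, then $u+j\in\mathcal J$. Hence $\psi(u)-\psi(u+j)$ telescopes into boundedly many terms $\pm\Delta_1(u+i)$ with $u+i\in\mathcal J$.

It follows that $\int_0^t(\psi-\psi^\#)(-\tilde q)\,dx$ is a sum of boundedly many integrals $\int_{\mathcal J}v\Delta_1$ with $\|v\|_\infty+TV(v)\lesssim1$. Substitute $u=-\tilde q(x)$ in these and note that $\Delta_1(-\tilde q)=R(1,\cdot)-R(0,\cdot)$. By (2.2), each integral is $O(\mu)$. □

**Step 2: recovering $\psi^\#$.** Let $e_m(u)=e^{2\pi imu}$. The Fourier coefficients of $\psi^\#$ are $c_m=\int\chi\psi e_{-m}$. Put

$$\eta_k(u)=\sum_{j\ge1}\big(\chi(u+j+w_k)-\chi(u+j)\big).$$

This function is supported in $[-2,0]$ and satisfies $|\eta_k|+|\eta_k'|\lesssim w_k$. Also $\eta_k(u-1)-\eta_k(u)=\chi(u+w_k)-\chi(u)$, so that

$$\int e_{-m}\eta_k\Delta_1=\int e_{-m}\,(\chi(\cdot+w_k)-\chi)\,\psi.$$

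Therefore

$$\int e_{-m}(u)\big[\chi(u+w_k)\Delta_{w_k}(u)+\eta_k(u)\Delta_1(u)\big]du=(e_m(w_k)-1)c_m. \tag{5.4}$$

We combine the brackets with least squares weights, as in multichannel deconvolution. For $0<|m|\le M$ let

$$a_{mk}=\frac{e_{-m}(w_k)-1}{4w_kI(\pi m)}.$$

Then

$$\sum_ka_{mk}(e_m(w_k)-1)=1,\qquad\sum_kw_k|a_{mk}|^2=\frac1{4I(\pi m)},\qquad|a_{mk}|\le\frac{\pi|m|}{2I(\pi m)}.$$

Fix a smooth even function $\kappa:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to 1 near 0. For $z\in[0,1]$ define the real trigonometric polynomials

$$A_k(u)=\sum_{0<|m|\le M}\kappa(m/M)(e_m(z)-1)a_{mk}e_{-m}(u).$$

The bounds on $a_{mk}$, Parseval's identity and the Cauchy-Schwarz inequality give

$$\|A_k\|_\infty\lesssim MV,\qquad\sum_kw_k\int_0^1A_k^2\lesssim V,\qquad\sum_kw_k\|A_k'\|_\infty^2\lesssim M^3V. \tag{5.5}$$

Put $u_k=g_k-\tilde q(X)$ and $\xi_k=b(g_k,X)(\tilde H(g_k,X)-Z_k)$. Our test function is

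$$s_{z,\theta,\tilde\theta}=\frac{\tilde q'(X)}{f(X)}\sum_{k=1}^N\Big[A_k(u_{k-1})\chi(u_k)(\xi_k-\xi_{k-1})+A_k(u_0)\eta_k(u_0)(\xi_N-\xi_0)\Big].$$

Under $\tilde\theta$, each $\xi_k$ has conditional mean zero. Under $\theta$, (5.3) shows that $\xi_k-\xi_{k-1}$ and $\xi_N-\xi_0$ have conditional means $\Delta_{w_k}(u_{k-1})$ and $\Delta_1(u_0)$. The range of $u_k$ covers $[-1,1]$, and that of $u_0$ covers $[-2,0]$. A change of variables and (5.4) therefore give

$$E_\theta s_{z,\theta,\tilde\theta}=\sum_m\kappa(m/M)(e_m(z)-1)c_m.$$

The sum $\sum_m\kappa(m/M)c_me_m$ is the convolution of $\psi^\#$ with a Schwartz kernel of bandwidth $1/M$, integral one and vanishing moments. By Taylor's formula it differs from $\psi^\#$ by $O(M^{-r})$ uniformly. As $\psi^\#(0)=0$, we obtain

$$E_{\tilde\theta}s_{z,\theta,\tilde\theta}=0,\qquad E_\theta s_{z,\theta,\tilde\theta}=\psi^\#(z)+O(M^{-r}). \tag{5.6}$$

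**Step 3: a maximal inequality.** Let $\mathbb P_n$ be the empirical measure of one sample, and let $P$ be its true law, with curve $q_*$.

**Lemma 5.2** *For $z\in[0,1]$ and $0\le\delta\le\infty$,*

$$E\sup_{\theta,\tilde\theta:\ \|\tilde q-q_*\|_\infty\le\delta}|(\mathbb P_n-P)s_{z,\theta,\tilde\theta}|\lesssim\iota(\delta)M^{-r},\qquad\iota(\delta)=1+M^{1/4}\min(1,\delta M^{3/2})^{5/6}.$$

*Proof.* We use two results from van der Vaart and Wellner (1996).

- Theorem 2.7.1: a Hölder ball of order $a$ on a bounded interval has $\varepsilon$-entropy $O(\varepsilon^{-1/a})$ in the supremum norm.
- Lemma 3.4.2: if $Ps^2<\sigma^2$ and $\|s\|_\infty\le S$ for all $s$ in a class with $L^2(P)$ bracketing numbers $N_{[\,]}$, then

$$\sqrt n\,E\sup_s|(\mathbb P_n-P)s|\lesssim\mathcal E\Big(1+\frac{\mathcal ES}{\sigma^2\sqrt n}\Big),\qquad\mathcal E=\int_0^\sigma\sqrt{1+\log N_{[\,]}(\varepsilon)}\,d\varepsilon. \tag{5.7}$$

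Put $\nu_k=Z_k-Z_{k-1}+w_k\geq0$. Then $\sum_k\nu_k\le2$ and $E[\nu_k|X]\lesssim w_k$. By the Cauchy-Schwarz inequality, any functions $v_k$ satisfy

$$E\Big(\sum_k\nu_k|v_k(X)|\Big)^2\lesssim\sum_kw_kEv_k^2(X). \tag{5.8}$$

With a subscript $k$ denoting evaluation at $(g_k,X)$,

$$\xi_k-\xi_{k-1}=b_k(\tilde H_k-\tilde H_{k-1}-Z_k+Z_{k-1})+(b_k-b_{k-1})(\tilde H_{k-1}-Z_{k-1}). \tag{5.9}$$

Hence we can write

$$s=\sum_k\big[A_k(u_{k-1})\Lambda_k+A_k(u_0)\Lambda_k'\big],\qquad|\Lambda_k|+|\Lambda_k'|\lesssim\nu_k.$$

Each $u_k$ has a bounded density on a bounded interval. So (5.5) and (5.8) give $Ps^2\lesssim V$ and $\|s\|_\infty\lesssim MV$.

Let $0<\varepsilon\le1$. Partition the index set into cells on which each of

$$f,\quad q,\quad\tilde q,\quad\tilde q',\quad F,\quad F',\quad\tilde F,\quad\tilde F',\quad Q',\quad Q''$$

varies by at most $\varepsilon$ in the supremum norm on $[0,1]$ or $\mathcal U$. Since $r\ge3$, all these functions are uniformly bounded and Lipschitz. So $\exp(C/\varepsilon)$ cells suffice.

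If $\varepsilon<\delta M^{3/2}$, subdivide the cells until $\tilde q$ varies by at most $2\varepsilon M^{-3/2}$. Otherwise this holds already. The curves are bounded in $C^3$, so the logarithm of the number of cells is

$$\lesssim\varepsilon^{-1}+(M^{3/2}/\varepsilon)^{1/3}\,1\{\varepsilon<\delta M^{3/2}\}.$$

Within a cell, $b$, $\partial_yb$, $\tilde H$ and $\partial_y\tilde H$ vary by $O(\varepsilon)$. By (5.9) and the bounds on $\eta_k$, the factors $\Lambda_k,\Lambda'_k$ vary by $O(\varepsilon\nu_k)$. Fix a representative $\bar s$ of the cell, with arguments $\bar u_k$. Every $s$ in the cell satisfies

$$|s-\bar s|\lesssim\varepsilon\sum_k\nu_k\Big(|A_k(\bar u_{k-1})|+|A_k(\bar u_0)|+M^{-3/2}\|A_k'\|_\infty\Big).$$

The right side does not depend on $s$. By (5.5) and (5.8), its $L^2(P)$ norm is $O(\varepsilon\sqrt V)$.

Thus (5.7) applies with $\sigma\asymp\sqrt V$, $S\lesssim MV$ and $\mathcal E\lesssim\iota(\delta)\sqrt V$. Finally,

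$$\frac{\mathcal ES}{\sigma^2\sqrt n}\lesssim M^{5/4}\sqrt{V/n}\lesssim M^{5/4-r}\le1.\qquad\square$$

**Step 4: the test.** For $\tilde\theta\in\Theta$ define

$$D_n(\tilde\theta)=\max_{k\in\{0,N\}}\sup_t\Big|\mathbb P_n\big[(\tilde H(g_k,X)-Z_k)1\{X\le t\}\big]\Big|+\int_0^1\sup_{\theta\in\Theta}|\mathbb P_ns_{z,\theta,\tilde\theta}|\,dz.$$

The quantities involved are continuous on a separable parameter set and right-continuous in $t$, so all suprema and infima are measurable.

Define $\Omega(\delta)$ by the same expression with $\mathbb P_n-P$ in place of $\mathbb P_n$, and with both suprema extended over all $\tilde\theta$ such that $\|\tilde q-q_*\|_\infty\le\delta$. The class in the first term is bounded and has bracketing entropy $O(1/\varepsilon)$, so it contributes $O(n^{-1/2})$ by (5.7). Lemma 5.2 then gives

$$E\Omega(\delta)\lesssim\iota(\delta)M^{-r}.$$

At the true parameter, $D_n\le\Omega(0)$ by (5.6). Next apply Lemma 5.1 and (5.6) with $\theta$ equal to the true parameter. This gives

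$$\|\tilde q-q_*\|_{KS}\lesssim M^{-r}+D_n(\tilde\theta)+\Omega(\delta)\qquad\text{whenever }\|\tilde q-q_*\|_\infty\le\delta. \tag{5.10}$$

Let $\mathcal C$ consist of the curves of all $\tilde\theta$ with $D_n(\tilde\theta)<C_1M^{-r}$. For a large constant $C_1$, Markov's inequality shows that $q_*\in\mathcal C$ with probability at least $1-\alpha/2$.

With probability at least $1-\beta/4$ we have $\Omega(\infty)\lesssim M^{1/4-r}$. On this event, (5.10) gives $\|\tilde q-q_*\|_{KS}\lesssim M^{-11/4}$ for all $\tilde q\in\mathcal C$. The Landau-Kolmogorov inequality on $[0,1]$ states that

$$\|h'\|_\infty\lesssim\|h\|_\infty+\|h\|_\infty^{3/4}\|h^{(4)}\|_\infty^{1/4}.$$

Applied to $h(t)=\int_0^t(\tilde q-q_*)$, it yields $\|\tilde q-q_*\|_\infty\le C_2M^{-2}$ with a nonrandom constant $C_2$.

Now $\iota(C_2M^{-2})\lesssim1+M^{1/4-5/12}\lesssim1$. So $\Omega(C_2M^{-2})\lesssim M^{-r}$ with probability at least $1-\beta/4$. A second application of (5.10) shows that, with probability at least $1-\beta/2$,

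$$\|\tilde q-q_*\|_{KS}\le C_3M^{-r}\qquad\text{for all }\tilde q\in\mathcal C.$$

Reject $H_0$ if the sets $\mathcal C$ of the two samples are disjoint. This test has level $\alpha$. Its power is at least $1-\beta$ whenever $\|q_1-q_2\|_{KS}>2C_3M^{-r}$. □

For an integer $M>M_n$ we have $n<(M_n+1)^{2r}V(M)$. Hence, for central grids and every integer $M\ge1$,

$$\rho_n(\Gamma)\lesssim M^{-r}+\sqrt{V(M)/n}. \tag{5.11}$$

### 5.3 Proof of Theorem 3.3

Every bracket, whatever its width, contributes $\pi/2$ to the following integral:

$$\int_0^\infty\frac{I(\omega)}{\omega^2}\,d\omega=\frac{\pi N}2.$$

By the Cauchy-Schwarz inequality,

$$(\log M)^2=\Big(\int_1^M\frac{d\omega}\omega\Big)^2\le W(M)\int_1^M\frac{1+I(\omega)}{\omega^2}\,d\omega\le W(M)\Big(1+\frac{\pi N}2\Big).$$

Part (b) follows from Theorem 3.2 with $M=(c/\tau)^{1/r}$. The lower bound in (a) follows from (5.2) with $M=n^{1/(4r)}$.

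For the upper bound we may assume that $n$ is large. Put

$$J=\lceil(\log_2n)/(2r)\rceil+1,\qquad K=\lfloor(N-1)/J\rfloor\ge1.$$

For $j=1,\dots,J$ take $N_j=\min(j^2,K)$ brackets of width $2^{-j-3}$. Their total length is at most $3/4$. One further bracket completes a grid on $[0,1]$ with at most $N$ bounded brackets.

For $2^{j-1}\le m<2^j$ we have $I(\pi m)\ge N_j2^{j+3}\sin^2(\pi/16)$. Therefore

$$V(2^J-1)\lesssim\sum_{j=1}^J\frac1{N_j}\lesssim1+\frac JK\lesssim1+\frac{\log^2n}N.$$

Since $2^J-1\ge n^{1/(2r)}$, the assertion follows from (5.11). □

### 5.4 Proof of Theorem 4.1

*(a)* The density of $G$ is bounded, so $w_k\gtrsim1/N$. Thus $I\lesssim N^2$ and $W(M)\gtrsim M/N^2$. The lower bound follows from (5.2) with $M=(nN^2)^{1/(2r+1)}$.

For the upper bound we may assume that $N$ is large. Keep only the points in $[-1,1]$. They form a central grid with $w_k\asymp1/N$. Hence $I(\omega)\gtrsim\omega^2$ for $0\leq\omega\le c_1N$, if $c_1$ is small.

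On some subinterval of $[-1,1]$, $G''$ is bounded away from zero. So there is a block of $\gtrsim N$ consecutive brackets in which the differences $w_{k+1}-w_k$ have one sign and size $\asymp N^{-2}$. For $c_1N\le\omega\le\varepsilon N^2$ put $h=\lfloor\varepsilon N^2/\omega\rfloor$. If the constant $\varepsilon$ is small, then $h$ is at most half the length of the block, and within the block

$$\varepsilon\lesssim\omega|w_{k+h}-w_k|\le1.$$

Since $|\sin(x-y)|\le|\sin x|+|\sin y|$, it follows that $\sin^2(\omega w_k)+\sin^2(\omega w_{k+h})\gtrsim1$. Summing over $k$ gives $I(\omega)\gtrsim N^2$. Thus $V(\lfloor cN^2\rfloor)\lesssim1$ for small $c$, and (5.11) applies.

*(b)* Here $I(\pi m/2)=\frac12N^2\sin^2(\pi m/N)$. So $V(N)=\infty$ and $V(\lfloor N/2\rfloor)\lesssim1$. The claim follows from Theorem 3.1, (5.2) and (5.11).

*(c)* Rescale so that $\ell=1$. As $I$ does not depend on the order of the widths, label them so that $w_1\ge\dots\ge w_N$. By Theorem 3.1, the lower bound follows if $V=V(M)$ always satisfies $M\lesssim V^{2N-3}$. We need three estimates.

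First, $w_1\geq1/N$ and $1-w_1\le Nw_2$ imply $I(\pi)\lesssim w_2$. Hence $V\gtrsim1/w_2\geq1$.

Second, let $2\le k<N$. For $m\le(w_kw_{k+1})^{-1/2}$ we have $I(\pi m)\le N/w_k+N\pi^2m^2w_{k+1}\lesssim1/w_k$. Hence

$$V\gtrsim\min\big\{Mw_k,\sqrt{w_k/w_{k+1}}\big\}. \tag{5.12}$$

Third, put $t=\sqrt{w_N/w_{N-1}}$. By the pigeonhole principle, at least $Mt/2-1$ integers $m\in[1,M]$ have $mw_N$ within $t$ of an integer. For these, $I(\pi m)\lesssim1/w_{N-1}$. Hence

$$M\sqrt{w_{N-1}w_N}\lesssim V. \tag{5.13}$$

Let $N\ge3$. Start from $w_2\gtrsim V^{-1}$ and apply (5.12) for $k=2,3,\dots$. As long as the second entry is the minimum, we obtain $w_{k+1}\gtrsim V^{-(2k-1)}$. If the first entry is the minimum at some step $k$, then $M\lesssim V/w_k\lesssim V^{2k-2}\lesssim V^{2N-3}$. If this never happens, (5.13) gives $M\lesssim V^{2N-3}$.

For $N=2$, Dirichlet's theorem provides $m\le M$ with $mw_2$ within $1/M$ of an integer. Then $I(\pi m)\lesssim1/(M^2w_2)$. So $V\gtrsim M^2w_2\gtrsim M^2/V$, as required.

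For the upper bound take an integer $K\ge4$ and put $K_k=K^{2k-3}$. Let $w_k=1/K_k$ for $2\le k\le N$, and let $w_1$ fill up $[0,1]$. For $m\le K/2$ we have $I(\pi m)\ge4m^2/K$, so these $m$ contribute $O(K)$ to $V$.

For $2\leq k<N$ and $K_k/2<m\le K_{k+1}/2$, write $m=aK_k+b$ with integers $1\le a\le K^2$ and $|b|\le K_k/2$. The brackets $k$ and $k+1$ give

$$I(\pi m)\ge\frac{4b^2}{K_k}+\frac{a^2K_k}{K^2}.$$

The sum of the reciprocals over $b$ is at most $K^2/(a^2K_k)+\pi K/(2a)\lesssim K/a$. Therefore $V(\lfloor K^{2N-3}/2\rfloor)\lesssim K\log K$. Now apply (5.11) with $K\asymp n^{1/(2r(2N-3)+1)}$. □

### 5.5 Proof of Proposition 4.2

Put $h=1/(N+2)$. Some interval $(v-h,v+h)\subset[-1,1]$ contains no grid point. Let the first sample have conditional distribution function $F^0(y-v)$. For the second sample, with $\tau=ch^r$, compare

$$F^0(y-v-\tau)\qquad\text{and}\qquad F^0\big(y-v-\tau+\tau\chi((y-v)/h)\big).$$

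Both satisfy (D) for small $c$, and they agree on the grid. Their $p$-quantiles are $v+\tau$ and $v$. This gives the lower bound $N^{-r}$. The choice $h=1$, $\tau=cn^{-1/2}$ gives the lower bound $n^{-1/2}$, as in (5.2).

For the upper bound we may assume $N\ge r$. Divide $[-B,B]$ into $N$ equal brackets. For $v$ in a given bracket, let $\tilde Z(v)$ be the value at $v$ of the polynomial interpolating $(g_k,Z_k)$ at $r$ fixed consecutive grid points, including both ends of that bracket. Then $\tilde Z$ is bounded, continuous and piecewise polynomial, and

$$E[\tilde Z(v)|X]=F(v|X)+O(N^{-r}),\qquad|\tilde Z'(v)|\lesssim N\,1\{|Y-v|\le C/N\}.$$

So the oscillation of $\tilde Z$ over an interval of length $\varepsilon^2$ is bounded and has conditional mean $O(\varepsilon^2)$. Its conditional second moment is then also $O(\varepsilon^2)$.

By the implicit function theorem, all quantile curves lie in a bounded subset $\mathcal Q$ of $C^r[0,1]$ with values in $[-B,B]$. Taking $\varepsilon^2$-nets for $\tilde q\in\mathcal Q$ and $t\in[0,1]$ shows that the functions

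$$\big(\tilde Z(\tilde q(X))-p\big)1\{X\le t\}$$

have bracketing entropy $O(\varepsilon^{-2/r})$. Let $D_j(\tilde q)$ be the supremum over $t$ of the absolute value of their mean in sample $j$. By (5.7),

$$E\sup_{\tilde q\in\mathcal Q}\Big|D_j(\tilde q)-\big\|(F_j(\tilde q(\cdot)|\cdot)-p)f_j\big\|_{KS}\Big|\lesssim n^{-1/2}+N^{-r}.$$

The function inside the norm equals $\tilde q-q_j$ times a Lipschitz function bounded away from zero and infinity. By (2.2), the norm is therefore of exact order $\|\tilde q-q_j\|_{KS}$. Reject $H_0$ if

$$\inf_{\tilde q\in\mathcal Q}\max_{j=1,2}D_j(\tilde q)>C(n^{-1/2}+N^{-r}).$$

By Markov's inequality, this test has level $\alpha$ for large $C$. Its power is at least $1-\beta$ once $\|q_1-q_2\|_{KS}$ exceeds a larger multiple of $n^{-1/2}+N^{-r}$. □

## References

Beresteanu, A. and Sasaki, Y. (2021). Quantile regression with interval data. *Econometric Reviews*, 40. arXiv:1710.07575.

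Birgé, L. (1999). Interval censoring: a nonasymptotic point of view. *Mathematical Methods of Statistics*, 8:285–298.

De Canditiis, D. and Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. *Scandinavian Journal of Statistics*, 33:293–306.

Dette, H., Volgushev, S., and Wagener, J. (2011). Nonparametric comparison of quantile curves: a stochastic process approach. SFB 823 Discussion Paper 12/2011.

Dette, H., Wagener, J., and Volgushev, S. (2011). Comparing conditional quantile curves. *Scandinavian Journal of Statistics*, 38:63–88.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Annals of Statistics*, 19:668–701.

Iwasawa, M. and Nakanishi, H. (2026). Quantile-only regression: inference and partial identification under quantile disclosure. arXiv:2610.27224.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics*, 32:1781–1804.

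Manski, C. F. and Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome. *Econometrica*, 70:519–546.

Neumeyer, N. and Dette, H. (2003). Nonparametric comparison of regression curves: an empirical process approach. *Annals of Statistics*, 31:880–920.

Pensky, M. and Sapatinas, T. (2011). Multichannel boxcar deconvolution with growing number of channels. *Electronic Journal of Statistics*, 5:53–82.

Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. *Review of Economic Studies*, 57:167–181.

Sun, Y. (2006). A consistent nonparametric equality test of conditional quantile functions. *Econometric Theory*, 22:614–632.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13:768–774.
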